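# Universal Approximation with One Fixed Softmax Attention Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine what a single attention-only network approximates when its weights are frozen and only its context length $n$ grows. The network has no feed-forward layers, normalization or temperature schedule, and its only positional feature is the token index. We prove that one such network, with one adjustable real bias, converges uniformly to any continuous sequence-to-sequence function as blank tokens are appended. Its rate is optimal on Hölder classes. For rational weights, we prove that context length is polynomially equivalent to the degree of polynomial approximants computable in uniform $\mathsf{TC}^0$. Consequently, error $O(n^{-c})$ is attainable exactly for Hölder targets, and error $O(\exp(-n^c))$ exactly for Gevrey targets, that $\mathsf{TC}^0$ computes to the corresponding accuracy. The main tool is an integration-by-parts identity through which attention divides with exponentially small error. Without any blank tokens, one network also converges to any continuous in-context map, and constant depth suffices to solve regularized logistic regression in fixed dimension to $n^c$ bits.

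## 1 Introduction

We ask how well one softmax attention network can approximate a function when the only thing that grows is its context. We answer with a universality theorem and with matching direct and inverse theorems.

The question comes from Hu et al. (2025). They store output values, called anchors, in the tokens and let softmax select the nearest one. With $H$ heads and $n$ tokens, this *interpolation selection* approximates a truncated ReLU to precision $O(1/(nH))$. This suggests that a longer context can replace a larger model. In their construction, however, every anchor has its own parameters and the temperature is retuned with $n$, so each accuracy requires a new network. The network also changes with the accuracy in the standard universality theorems for Transformers (Yun et al., 2020; Kajitsuka and Sato, 2024), including those that hold uniformly in length (Furuya et al., 2025, 2026).

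A frozen network needs operations whose errors vanish by themselves as $n$ grows. We obtain them by spreading the attention over many anchors. The softmax sum then equals an integral up to an exponentially small error, and integration by parts turns that integral into a quotient. Attention therefore performs arithmetic almost exactly, and it can compute its own anchors, values and temperatures from the token indices.

**Contributions.** There are four.

- **Arithmetic by attention.** A fixed network multiplies and divides with error $O(\exp(-n^c))$. For ReLU, the best error of a fixed $L$-layer network is $n^{-\Theta(L)}$, whatever its number of heads (Theorems 3.1 and 3.2).
- **Context length is polynomial degree.** Fixed networks with rational weights are equivalent to sequences of polynomials computed in uniform $\mathsf{TC}^0$ (Theorem 3.3). This gives necessary and sufficient conditions for convergence, for a power law, and for a stretched-exponential law in $n$ (Theorem 3.4).
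- **One network for every target and every accuracy.** A single network with one adjustable bias converges to any continuous sequence-to-sequence function. On $C^s$ functions of $D$ variables its error is $O((\log n)^{-s/D})$, and no fixed network of any size improves this order on the whole class (Theorem 3.5).
- **In-context universality.** Hu et al. leave open whether attention alone is a universal in-context approximator. We prove that one fixed attention network is, as the context grows (Theorem 4.1). We also compute the *limit* of in-context gradient descent at constant depth (Theorem 4.2).

**Roadmap of Theoretical Results.** Section 3.1 gives the arithmetic. Section 3.2 uses it to identify length with degree, and Sections 3.3 and 3.4 derive the rates and universality. Section 4 treats contexts in which every token carries data. Complete proofs are in Appendices B and C.

**Related Work.** Appendix A compares these results with earlier ones and identifies the ideas we borrow.

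## 2 Preliminaries

**Notation.** Let $I=[-1,1]$ and $\sigma(u)=1/(1+e^{-u})$. An input has $N$ tokens of dimension $d$ and lies in $\Omega=I^{d\times N}$. Put $D=dN$. Targets are continuous maps $f:\Omega\to\mathbb R^{d_o\times N}$, and $\|\cdot\|$ is the supremum over the domain and over all entries. Positive constants $c,C$ may depend on the dimensions, the network and the target. They never depend on the length or the input.

The space $C^s$ consists of functions whose derivatives of order $\lceil s\rceil-1$ are Hölder with exponent $s-\lceil s\rceil+1$. A function is *Hölder* if it lies in some $C^s$ with $s>0$. It is *Gevrey* if it is smooth and $\|\partial^\alpha f\|\le C^{|\alpha|+1}(\alpha!)^s$ for some $C,s\ge1$ and all $\alpha$.

**Attention Network.**

**Definition 2.1.** A *network* embeds the token $x_j$ at position $j\in[n]$ as $z_j=E(x_j,j,1)$, where $E$ is linear. It applies $L\ge1$ layers of the form
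$$z_i\leftarrow z_i+\sum_{h=1}^H\sum_{j=1}^n \mathrm{Softmax}_j\big(\langle W_Q^{(h)}z_i,W_K^{(h)}z_j\rangle\big)\,W_V^{(h)}z_j ,$$
followed by a token-wise linear readout. No dimension or weight depends on $n$. The network is *rational* if all its weights are rational.

For $X\in\Omega$, let $F_n(X)$ be the first $N$ outputs on the sequence $X$ followed by $n-N$ zero tokens. Our constructions work equally well if these extra tokens are arbitrary points of $I^d$.

**Parallel Computation.** We write $\mathsf{TC}^0$ for the functions computed by DLOGTIME-uniform threshold circuits of constant depth and polynomial size. We use two published facts.

- **(F1)** The bits of such functions are exactly those definable in first-order logic with $<,+,\times$ and majority quantifiers (Barrington et al., 1990; Immerman, 1999).
- **(F2)** Iterated addition, iterated multiplication and division of integers are in $\mathsf{TC}^0$ (Hesse et al., 2002).

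By (F2), $\mathsf{TC}^0$ computes sums and products of polynomially many rationals, as well as binomial coefficients. Through power series it also computes $\pi$, $\exp$ and $\cos$ to polynomially many bits, on arguments of polynomial magnitude.

**Definition 2.2.** A target $f$ is *$\mathsf{TC}^0$-computable to accuracy $\delta(m)$* if a $\mathsf{TC}^0$ function maps $1^m$ and a rational point $X\in\Omega$ to a rational array within $\delta(m)$ of $f(X)$.

A sequence of polynomials $P_m$ with rational coefficients is *uniform* if $\|P_m\|\le m^{O(1)}$ and a $\mathsf{TC}^0$ function maps $1^m$ to the dense list of coefficients of $P_m$.

A uniform sequence has degree $m^{O(1)}$. Its coefficients may be taken in the monomial or the Chebyshev basis, since the change of basis is given by explicit binomial formulas.

## 3 Main Theory

### 3.1 Attention as Quadrature: Arithmetic with $\exp(-n^c)$ Precision

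We begin with token-wise functions. No blank tokens are needed here.

**Theorem 3.1 (Attention Multiplies and Divides).** There is a rational network that, on any $n$ tokens $(a_i,b_i)\in I^2$, outputs $a_ib_i$ and $b_i/(2+a_i)$ at every position $i$, with error $O(\exp(-n^c))$.

*Proof Sketch.* The network first places $\varphi(j/n)$ and $\varphi'(j/n)$ at position $j$, for a strictly concave $\varphi$. A head with scores $n\psi(j/n)$, where $\psi(t)=a\varphi(t)-bt$, then averages $\varphi'$ against the density proportional to $e^{n\psi}$. The integral of $\psi'e^{n\psi}$ consists of two tiny boundary terms, so this average is $b/a$. See Appendix C.1.

Smoothness is essential for this accuracy.

**Theorem 3.2 (The Exponent of ReLU).** There is a constant $L_0$ such that, for each $L>L_0$, a rational $L$-layer network approximates ReLU at all $n$ tokens in $I$ with error $O(n^{-(L-L_0)})$. Every $L$-layer network, with real weights and any number of heads, has error at least $cn^{-4L}$.

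*Proof.* See Appendix C.2.

### 3.2 Context Length Is Polynomial Degree

**Theorem 3.3 (Networks and Uniform Polynomials).**

1. For every rational $L$-layer network there is a uniform sequence $P_n$, of degree at most $n^{2L+2}$ in each variable, with $\|F_n-P_n\|=O(2^{-n})$.
2. For every uniform sequence $P_m$ there are a rational network and an integer $K$ with
$$\big\|F_n-P_{\lfloor n^{1/K}\rfloor}\big\|=O(\exp(-n^c)).$$

Thus the two methods have the same error on every target, up to a polynomial change of the parameter and a stretched-exponential remainder.

*Proof Sketch.* For part 1, $F_n$ is holomorphic within distance $cn^{-2L}$ of $\Omega$, so Chebyshev interpolation applies. For part 2, the network computes the coefficients digitally in its first few tokens and converts them to real numbers. It evaluates each Chebyshev polynomial by a soft form of interpolation selection, in which the anchor values are corrected in advance for the Gaussian blur of the softmax. See Appendix C.3.

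### 3.3 Which Targets Obey a Scaling Law in the Context Length

**Theorem 3.4 (Direct and Inverse Theorems).** Let $f$ be continuous on $\Omega$.

- **(a)** Some rational network has $\|F_n-f\|\to0$ if and only if $f$ is the uniform limit of a computable sequence of rational polynomials.
- **(b)** Some rational network has $\|F_n-f\|=O(n^{-c})$ for some $c>0$ if and only if $f$ is Hölder and $\mathsf{TC}^0$-computable to accuracy $1/m$.
- **(c)** Some rational network has $\|F_n-f\|=O(\exp(-n^c))$ for some $c>0$ if and only if $f$ is Gevrey and $\mathsf{TC}^0$-computable to accuracy $2^{-m}$.

*Proof.* See Appendix C.4.

**Remark 3.1 (Examples).** Part (a) covers every computable continuous function. The functions $e^x$, $1/(2+x)$ and $e^{-1/x^2}$ satisfy (c). ReLU, the maximum and sorting satisfy (b) but not (c).

**Remark 3.2 (Feed-Forward Layers).** Inserting ReLU feed-forward layers with rational weights does not enlarge the class in (b). The map $F_n$ remains $O(n^{2L})$-Lipschitz and computable in $\mathsf{TC}^0$, so a power law still forces both conditions. Such layers do enlarge the class in (c), since they compute ReLU exactly.

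### 3.4 Sequence-to-Sequence Universal Approximation by a Single Network

One real weight removes the computability condition from Theorem 3.4(a). It also lets the same network serve all targets.

**Theorem 3.5 (One Network Is Universal).** Fix $d,N,d_o$. There is a network whose weights are fixed rational numbers, except for one embedding bias $\theta$, with the first two properties below.

1. For every continuous $f$ there is $\theta\in[0,1]$ with $\|F_n-f\|\to0$.
2. For every $s>0$ and $f\in C^s$ there is $\theta\in[0,1]$ with $\|F_n-f\|=O((\log n)^{-s/D})$.
3. The rate is optimal. For every positive sequence $\gamma_n\to0$ there is $f\in C^s$ such that no network, of any size and with any real weights, has $\|F_n-f\|=O(\gamma_n(\log n)^{-s/D})$.

*Proof Sketch.* The digits of $\theta$ describe successively finer approximations of $f$. With $n$ tokens the network reads $\Theta(\log n)$ digits and evaluates the last complete approximation. Conversely, up to an error $1/n$, only $O(\log n)$ digits of each weight affect the output of any network. See Appendix C.5.

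The positional feature has to be unbounded.

**Proposition 3.6.** Replace the feature $j$ by any uniformly bounded positional encoding, which may depend on $n$. Then every pointwise limit of $F_n$ is real analytic.

*Proof.* See Appendix C.2.

## 4 In-Context Learning

Now all $n$ tokens carry data, and no blanks are appended.

**Definition 4.1 (In-Context Map).** For $X=(x_1,\dots,x_n)\in(I^d)^n$, let $\mu_X=\frac1n\sum_j\delta_{x_j}$. An *in-context map* is a continuous function $G:\mathcal P(I^d)\times I^d\to\mathbb R$, where the probability measures $\mathcal P(I^d)$ carry the weak topology. We write $F(X)_i$ for the output of a network at position $i$.

**Theorem 4.1 (In-Context Universality of One Network).** Fix $d$. There is a network whose weights are fixed rational numbers, except for one embedding bias $\theta$, such that for every in-context map $G$ some $\theta\in[0,1]$ gives
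$$\lim_{n\to\infty}\ \sup_{X\in(I^d)^n}\ \max_{i\in[n]}\ \big|F(X)_i-G(\mu_X,x_i)\big|=0 .$$

*Proof.* See Appendix C.6.

Bai et al. (2023) and Hu et al. (2025) spend one layer on each step of gradient descent. In fixed dimension, the limit of all the steps is available at constant depth.

**Theorem 4.2 (In-Context Risk Minimization).** Let $\ell(w,x)$ be real analytic near $I^e\times I^d$. Assume that:

- $\nabla_w^2\ell\succeq\lambda\,\mathrm{Id}$ for some $\lambda>0$;
- $\nabla_w\ell$ and $\nabla_w^2\ell$ are $\mathsf{TC}^0$-computable to accuracy $2^{-m}$;
- for every $\mu$, the minimizer $w(\mu)$ of $\mathcal L_\mu(w)=\int\ell(w,x)\,d\mu(x)$ over $I^e$ lies in $[-\frac12,\frac12]^e$.

Then a rational network outputs $w(\mu_X)$ at every position with error $O(\exp(-n^c))$, uniformly over $X\in(I^d)^n$.

After rescaling $w$, this covers ridge regression and ridge-regularized logistic regression with a positive rational penalty.

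*Proof.* See Appendix C.7.

## 5 Discussion and Conclusion

For a frozen attention network, context length plays the role that degree plays for polynomials. The rate of convergence is determined by the smoothness of the target together with its parallel complexity. Smoothness alone is insufficient: some analytic functions admit no power law, even with real weights (Appendix C.5).

**Connecting to Practical Attention/Transformer.** Our layers are ordinary residual softmax attention, with no linear map acting across positions. The index feature $j$ is the nonstandard ingredient, and Proposition 3.6 shows that no bounded encoding can replace it. We assume exact arithmetic. Rounding errors grow by at most a fixed power of $n$, so $O(\log n)$ bits suffice for the power laws. The stretched-exponential laws need polynomially many bits.

**Limitation and Future Work.** The exponents $c$ and $1/K$ are small and depend on the dimension, and we have not optimized them. The results concern representation. We make no claim about training and report no experiments. Causal masks remain open, as does the analogue of Theorem 3.4(c) for real weights.

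# Supplementary Material

## A Related Work

**Universal Approximation of Transformers.** Yun et al. (2020) and Kajitsuka and Sato (2024) prove universality with feed-forward layers, and Lai and Sun (2026) give rates on Hölder classes. Hu et al. (2025) and H. Liu et al. (2025) remove the feed-forward layers. Furuya et al. (2025, 2026) obtain one Transformer for all lengths, short ones included, but it has feed-forward layers and depends on the accuracy. Our proof of Theorem 4.1 uses their idea of applying Stone–Weierstrass to attention probes of the context.

Frozen Transformers can also be programmed by a prefix that grows and describes the target (Petrov et al., 2024), or by an embedding that describes a network of bounded size (J. Liu et al., 2026). Our extra tokens carry no information about the target.

**Padding and Circuits.** Merrill and Sabharwal (2025) show that padded hard-attention Transformers, with feed-forward layers and normalization, recognize exactly uniform $\mathsf{TC}^0$. Svete et al. (2026) study how this depends on the architecture. We take from Merrill and Sabharwal the assignment of index tuples to tokens. Chiang (2025) evaluates softmax Transformers to exponential accuracy in $\mathsf{TC}^0$, and Yang et al. (2024) simulate hard attention with unbounded positional encodings. These works concern strings. To our knowledge, direct and inverse theorems in the context length for real functions are new.

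**Fixed-Size Networks and Numerical Tools.** Feed-forward networks of fixed size are universal with special activations (Maiorov and Pinkus, 1999; Yarotsky, 2021), although their weights change with the accuracy. Storing an infinite string in one weight through a Cantor set is due to Siegelmann and Sontag (1994). Coding a smooth function by differences goes back to Kolmogorov and Tikhomirov (1959). Lemma B.7 is a Gaussian quasi-interpolation formula in the sense of Maz'ya and Schmidt (2007). The integral in Appendix C.7 is of Kac–Rice type.

## B Additional Theoretical Results

We use two standard estimates.

- **(F3)** Let $g$ be holomorphic in $|\mathrm{Im}\,z|<a$ and tend to zero uniformly at infinity there. If $\int|g(t+is)|\,dt\le A$ for $|s|<a$, then $|h\sum_{t\in h\mathbb Z}g(t)-\int_{\mathbb R}g|\le 2A/(e^{2\pi a/h}-1)$ (Trefethen and Weideman, 2014, Theorem 5.1).
- **(F4)** Interpolation at the Chebyshev points $\cos(\pi k/p)$, $0\le k\le p$, has norm $O(\log p)$. Its error is at most $4A\rho^{-p}/(\rho-1)$ for a holomorphic function bounded by $A$ in the Bernstein ellipse of parameter $\rho$ (Trefethen, 2013, Theorems 8.2 and 15.2). In several variables we apply this one variable at a time, losing a power of $\log p$.

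### B.1 Stability

**Lemma B.1.** For every $L$-layer network there is $\eta=cn^{-2L}\le1$ such that $F_n$ is holomorphic and $O(n)$ within entrywise distance $\eta$ of $\Omega$. Moreover,
$$|F_n(X+Z)-F_n(X)|_\infty\le |Z|_\infty/\eta\qquad(X\in\Omega,\ |Z|_\infty\le\eta).$$
On bounded sets of weights, $F_n$ is $O(n^{2L+1})$-Lipschitz in the weights. With a bounded positional encoding, these bounds hold with $n$ replaced by $1$.

*Proof.* On real inputs each head forms a convex combination, so all activations are $O(n)$. Perturb the activations entering a layer by complex numbers of size $\varepsilon\le c/n$. The scores change by $\Delta_j=O(n\varepsilon)$. An attention weight $p_j$ becomes
$$\frac{p_je^{\Delta_j}}{\sum_kp_ke^{\Delta_k}}=p_j\,(1+O(n\varepsilon)),$$
and the denominator does not vanish. The output of the layer therefore changes by $O(n^2\varepsilon)$. Iterating over the $L$ layers proves the first claims.

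A small change $\varepsilon$ in the weights changes the embedding by $O(n\varepsilon)$. It changes the scores of a layer by $O(n^2\varepsilon)$, and hence its output by $O(n^3\varepsilon)$. Propagating these changes gives the Lipschitz bound. The length entered only through the bound on the activations, which proves the last claim. ∎

### B.2 Arithmetic on Tokens

In the rest of Appendix B the input is any sequence in $(I^d)^n$. One embedding bias is $\theta\in\Theta$, where $\Theta\subset[0,1]$ consists of the numbers whose decimal digits all lie in $\{1,\dots,5\}$. All other weights are rational, so a construction that does not use $\theta$ gives a rational network. Estimates are uniform in the input, in $\theta$ and in the position.

A *field* $u$ assigns a number $u_j$ to each position $j\in[n]$, for every input and all large $n$. An error is *negligible* if it is $O(\exp(-n^c))$. A field is *realizable* if some network outputs it with negligible error.

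Realizable fields are $O(n)$. They include $1$, $\theta$, the coordinates of $x_j$, and $J_j=j$. Networks can run side by side on disjoint coordinates, so realizable fields are closed under rational linear combinations. They are also closed under
$$\mathrm{Att}(q,k,v)_i=\frac{\sum_je^{q_i\cdot k_j}v_j}{\sum_je^{q_i\cdot k_j}},$$
where $q,k$ may be vectors of fields. Indeed, one more head writes the result to an unused coordinate, and score errors of size $\varepsilon$ multiply each weight by a factor in $[e^{-2\varepsilon},e^{2\varepsilon}]$.

**Lemma B.2 (Indicators and Sigmoids).** Let $u$ be realizable and $\lambda,\lambda'\in\{1/n,1,n\}$. If $|u|\ge\frac12$ everywhere, then $\lambda\mathbf 1[u>0]$ is realizable. For any realizable $u$, the fields $\lambda'\sigma(\lambda u)$ and $\lambda'\sigma'(\lambda u)$ are realizable.

*Proof.* Equalities in this proof hold up to negligible errors.

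*Step 1: Choosing an end.* Since $\mathrm{Att}(0,0,J)=(n+1)/2$, the constant $n$ is realizable. Let $|u|\ge\frac12$. The weights $e^{u_ij}$ are geometric, so $\mathrm{Att}(u,J,J)_i$ is within $4$ of $n$ if $u_i>0$, and within $4$ of $1$ otherwise. Hence $u'=\mathrm{Att}(u,J,J)-n/2$ has the sign of $u$ and satisfies $|u'|\ge n/3$. For realizable $v$ with $v_1=0$, this gives
$$\mathrm{Att}(u',J,v)=v_n\mathbf 1[u>0].\tag{B.1}$$

*Step 2: Indicators.* By (B.1) with $v=J-1$, the fields $a_j=(n-1)\mathbf 1[j\ge2]$ and $b_j=(n-1)\mathbf 1[j\ge3]$ are realizable. The head with scores $-a_ij-b_j$ and values $J$ outputs $\frac32$ at position $1$ and $1$ elsewhere. So $\delta_j=\mathbf 1[j=1]$ is realizable. So are $\mathrm{Att}(0,0,\delta)=1/n$ and $\mathrm{Att}(a,J,\delta)=\delta/n$. Applying (B.1) to $v=(1-\delta)/n$, $1-\delta$ and $J-\delta$ proves the first claim. In particular, $\lambda\mathbf 1[j=l]$ is realizable for each fixed $l$.

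*Step 3: Sigmoids.* For realizable $u^1,\dots,u^r$, use the scores
$$\sum_{l\le r}u^l_i\cdot\lambda\mathbf 1[j=l]-Cn\cdot n\mathbf 1[j>r]$$
and the values $\lambda'\mathbf 1[j=1]$. For large $C$ the output is $\lambda'e^{\lambda u^1}/\sum_le^{\lambda u^l}$. The lists $(u,0)$ and $(0,0,u,-u)$ give $\sigma$ and $\sigma'$, respectively. ∎

**Lemma B.3 (Division).** Let $a,b$ be fields with $c\le a\le1$ and $\frac18\le b/a\le\frac16$. Suppose that $b$ is realizable and that $a$ or $na$ is realizable. Then $b/a$ and $nb/a$ are realizable.

*Proof.* Let $\varphi(t)=\sigma(1+t)$. By Lemma B.2 with $u=n+J$ and $\lambda=1/n$, the fields $\varphi(j/n)$ and $\varphi'(j/n)$ are realizable, as are their multiples by $n$. Under either hypothesis on $a$, a head can therefore use the scores
$$na_i\,\varphi(j/n)-b_i\,j$$
with values $\varphi'(j/n)$ or $n\varphi'(j/n)$.

Fix $i$ and drop it from the notation. We have $\varphi''\le-c$ on $[0,2]$, and $\varphi'(1)<\frac18<\frac16<\varphi'(0)$. So $a\varphi(t)-bt$ has its maximum at a point $t_*$ in a fixed compact subinterval of $(0,1)$. Let $\psi$ be this function minus its maximum. Then
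$$-C(t-t_*)^2\le\psi(t)\le-c(t-t_*)^2\qquad(0\le t\le2).$$
Since $\varphi'-b/a=\psi'/a$, the head with values $\varphi'(j/n)$ outputs
$$\frac ba+\frac1a\cdot\frac{\sum_jg(j/n)}{\sum_je^{n\psi(j/n)}},\qquad g=\psi'e^{n\psi}.$$
The grid point nearest to $t_*$ shows that the last denominator is at least $\frac12$. It remains to prove $\sum_jg(j/n)=O(e^{-cn})$, which also settles the head with values $n\varphi'(j/n)$.

Put $t_-=\frac1{2n}$ and $t_+=1+\frac1{2n}$. Then $\psi(t_\pm)\le-c$, so
$$n\int_{t_-}^{t_+}g=e^{n\psi(t_+)}-e^{n\psi(t_-)}=O(e^{-cn}).$$
Let $\Gamma$ be the boundary of $[t_-,t_+]+i[-y,y]$, for a small constant $y\le1$. The residue theorem gives
$$\sum_jg(j/n)=\frac n{2i}\oint_\Gamma g(z)\cot(\pi nz)\,dz.$$
On the upper and lower halves of $\Gamma$, $\cot(\pi nz)=\mp i+O(e^{-2\pi n|\mathrm{Im}\,z|})$. This includes the vertical sides, because $nt_\pm$ are half-integers. By Cauchy's theorem, the constants $\mp i$ together contribute $n\int_{t_-}^{t_+}g$.

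The function $\psi$ is real on the real axis, so $\mathrm{Re}\,\psi(t+is)\le\psi(t)+Cs^2$. Choose $y\le\pi/C$. The remaining integrand is then $O(ne^{n\psi(t)-\pi n|s|})$. At each point of $\Gamma$ either $|s|=y$ or $t=t_\pm$, so this is $O(e^{-cn})$. ∎

Let $\mathcal B$ be the set of bounded realizable fields, and let $\mathcal R=\bigcup_{k\ge0}n^k\mathcal B$. Both sets are closed under negligible changes.

**Lemma B.4 (Closure).**

1. $\mathcal R$ is a ring containing all realizable fields. Every $u\in\mathcal R$ with $u=O(n)$ is realizable.
2. If $u\in\mathcal R$ and $c\le u\le C$, then $1/u\in\mathcal R$.
3. If $q,k,u,v\in\mathcal R$ and $q,k,u=O(n)$, then $\sigma(u)$, $\mathrm{Att}(q,k,v)$ and $\sum_jv_j$ lie in $\mathcal R$.
4. If $u\in\mathcal R$ is integer-valued, then $\mathbf 1[u>0]\in\mathcal R$.

*Proof.* Let $a,b\in\mathcal B$ with $a\ge c$, scaled so that $a\le1$. Apply Lemma B.3 to $a$ and $a/7+\gamma b$, with a small rational $\gamma>0$. It follows that $b/a$ and $nb/a$ are realizable. The identity
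$$uv=\frac{u}{1/(v+C)}-Cu$$
shows that $\mathcal B$ is a ring. It contains $1/n$, so $\mathcal R$ is a ring.

Taking $a=1$ shows that $n\mathcal B$ consists of realizable fields. If $u=O(n)$ and $u/n^k\in\mathcal B$, we can therefore multiply by $n$ a total of $k$ times. The field is bounded before each multiplication, so $u$ is realizable.

Conversely, let $u$ be realizable. For a small rational $\gamma>0$, Lemma B.3 applies to $a=\frac12+\gamma u/n$ and $b=\frac1{14}$, because $na$ is realizable. So $1/a\in\mathcal B$, hence $a\in\mathcal B$, and hence $u/n\in\mathcal B$. This proves parts 1 and 2. Part 3 follows from part 1 and Lemma B.2, after scaling $v$ by a power of $n$.

For part 4, choose $k$ with $v=(u-\frac12)/n^k\in\mathcal B$. The map $S(v)=2\sigma(nv)-1=\tanh(nv/2)$ preserves $\mathcal B$ and signs, and
$$|S(v)|\ge\min\{n|v|/4,\ 1/2\}.\tag{B.2}$$
After $k+1$ applications the absolute value is at least $\frac12$, and Lemma B.2 applies. ∎

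### B.3 Compiling Sums into Attention

A *term* is an expression in an integer $m\ge2$ and indices $i_1,i_2,\ldots\in\{0,\dots,m-1\}$. The basic terms are rational constants, $m$, $1/m$, the indices, $\theta$, and the entries of $x_1,\dots,x_N$. Further terms are formed by finitely many of the operations
$$U+V,\qquad UV,\qquad\sigma(U),\qquad\sum_{i_l=0}^{m-1}U,\qquad 1/U,\qquad\kappa_\beta(U_1,\dots,U_d).$$
The reciprocal is allowed only if $c\le U\le C$ for all large $m$. In the last operation, $\beta$ is a fixed nonnegative integer power of $m$, and
$$\kappa_\beta(u)=\int e^{-\beta|x-u|^2}\,d\mu_X(x).$$

A quantity is *expressible* if it differs from a term by $O(\exp(-m^c))$, uniformly in all its arguments. Terms are bounded by $m^{O(1)}$, and on such ranges each operation is $m^{O(1)}$-Lipschitz. Expressible quantities are therefore closed under the same operations. They are also closed under $e^{-U}=\sigma(-U)/\sigma(U)$ for $U\ge0$. Tuples of indices give sums over any range of size $m^{O(1)}$.

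**Lemma B.5 (Compilation).** Let $U$ be expressible. There are integers $r,K\ge1$ with the following property. Put $m=\lfloor n^{1/K}\rfloor$ and $M=m^r$, and identify a position $j\le M$ with the base-$m$ digits $(i_1,\dots,i_r)$ of $j-1$. Then the field equal to $U(i_1,\dots,i_r)$ for $j\le M$, and to zero elsewhere, lies in $\mathcal R$. If $U$ has no free index, the constant field $U$ is realizable.

*Proof.* We may assume that $U$ is a term, with all its indices among $i_1,\dots,i_r$. Choose $K$ so that $M$, every $\beta$ and every subterm are at most $n^{1/8}$ in absolute value. We use Lemma B.4 throughout.

*Step 1: Scales.* The fields $m=\sum_j\mathbf 1[j^K\le n]$ and $\omega_j=\mathbf 1[j\le M]$ lie in $\mathcal R$. So does $1/m$, which is $\mathrm{Att}(n,\mathbf 1[j\le m],\mathbf 1[j=1])$ up to a negligible error.

*Step 2: Interpolation selection.* Let $y,t$ be vectors of fields in $\mathcal R$ of size $O(n^{1/8})$, let $v\in\mathcal R$, and let $\beta\le n^{1/2}$ be a power of $m$. The scores $2\beta y_i\cdot t_j-\beta|t_j|^2-n(1-\omega_j)$ give negligible weight to the positions $j>M$. Hence $\mathcal R$ contains
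$$\mathrm{Sel}_\beta(y,t,v)_i=\frac{\sum_{j\le M}e^{-\beta|y_i-t_j|^2}v_j}{\sum_{j\le M}e^{-\beta|y_i-t_j|^2}}.\tag{B.3}$$

*Step 3: Indices.* For $0\le l\le r$, take $y_j=\omega_j\big((j-\frac12)/m^l-\frac12\big)$ and $t_j=v_j=\omega_j(j-1)$. For $j\le M$, the anchor nearest to $y_j$ is $q_l=\lfloor(j-1)/m^l\rfloor$. Every other anchor has squared distance larger by at least $1/M$. So (B.3) with $\beta=M^2$ returns $q_l$ with negligible error. The digits are $i_l=q_{l-1}-mq_l$.

*Step 4: Operations.* We use induction on the term, multiplying by $\omega$ after each step. The entries of $x_l=\sum_j\mathbf 1[j=l]x_j$ lie in $\mathcal R$. Addition, multiplication and $\sigma$ are covered by Lemma B.4. For a reciprocal, invert $\omega U+1-\omega$. For a sum over $i_l$, apply (B.3) with $\beta=m$, with $y=t$ equal to the vector of the other digits, and with $v=U$. This averages $U$ over $i_l$, and we multiply by $m$.

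For $\kappa_\beta(u)$, let $\chi_j=\mathbf 1[2j\le n]$, $n'=\sum_j(1-\chi_j)$ and $A_i=\sum_j\chi_je^{-\beta|x_j-u_i|^2}$. The scores $-\chi_j\beta|x_j-u_i|^2$ are inner products of queries and keys in $\mathcal R$ of size $O(n)$. With values $1-\chi_j$, the head outputs $n'/(n'+A_i)\in[\frac13,1]$. Inverting, subtracting $1$ and multiplying by $n'/n$ gives $A_i/n$. Repeat with $1-\chi$ in place of $\chi$, and add the two results.

Finally, if $U$ has no free index, the field $\sum_j\mathbf 1[j=1]U_j$ lies in $\mathcal R$ and is $O(n)$, so it is realizable. ∎

Put $\tau=\lfloor\log_{10}m\rfloor$. Call an object *digitally computed* if a $\mathsf{TC}^0$ function produces it from $1^m$, finitely many indices and, optionally, the first $\tau$ digits of $\theta$.

**Lemma B.6 (From Bits to Real Numbers).** A digitally computed rational number of absolute value $m^{O(1)}$ is expressible.

*Proof.* If $U$ is expressible and integer-valued, then $\mathbf 1[U>0]=\sigma(m(2U-1))+O(e^{-m})$ is expressible. This gives the relations $<,+,\times$ on integers coded by tuples of indices. Negation and conjunction are $1-U$ and $UV$. Existential and majority quantifiers are sums followed by a threshold. By (F1), a $\mathsf{TC}^0$ function therefore maps a string of length $m^{O(1)}$ with expressible bits to a string with expressible bits.

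The indices can be supplied in unary. To supply the digits of $\theta$, note that $10^{\min(t,\tau)}$ is the sum of the bits of its unary notation, and so is expressible. For $t\le\tau$ the fractional part of $10^t\theta$ lies in $[\frac19,\frac59]$. Hence
$$\lfloor10^t\theta\rfloor=\sum_{i<m}\sigma\big(m(10^t\theta-i-1)\big)+O(me^{-m/9}).$$
The $t$-th digit is $\lfloor10^t\theta\rfloor-10\lfloor10^{t-1}\theta\rfloor$, and thresholds give its bits.

We can thus express the sign of the given number, its integer part in unary, and its first $m$ binary digits after the point. It remains to express the weights $2^{-t}=e^{-t\ln2}$. We have
$$\ln2=\int_{\mathbb R}\big(\sigma(u+\ln2)-\sigma(u)\big)\,du=\int_{\mathbb R}\frac{\sigma(u)(1-\sigma(u))}{1+\sigma(u)}\,du.$$
The integrand is holomorphic and $O(e^{-|\mathrm{Re}\,u|})$ in $|\mathrm{Im}\,u|\le1$. By (F3), its trapezoidal sum with step $1/m$ over $|u|<m$ has error $O(e^{-m})$. This sum is a term. ∎

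**Lemma B.7 (Polynomials).** Let $P$ be a polynomial in a fixed number of variables, with a digitally computed dense coefficient list and with $\|P\|\le m^{O(1)}$ on the cube. If $y$ is an expressible point of the cube, then $P(y)$ is expressible. The same holds for $\int P(y,x)\,d\mu_X(x)$, where the last $d$ variables are integrated out.

*Proof.* Let $p\ge m$ be a fixed power of $m$ that exceeds the degree. The Chebyshev coefficients of $P$ are $O(\|P\|)$, so they are expressible by Lemma B.6. It suffices to express the Chebyshev polynomials $T_k$, with $k<p$ coded by indices.

Put $\beta=p^6$, $h=p^{-4}$, $\mathcal G=\{t\in h\mathbb Z:|t|\le1+p^{-2}\}$ and
$$Q_k=\sum_{l\ge0}\frac{(-1)^l\,T_k^{(2l)}}{(4\beta)^l\,l!}.$$
On polynomials, convolution with the normalized Gaussian $\sqrt{\beta/\pi}\,e^{-\beta t^2}$ is the operator $\exp(\partial^2/4\beta)$. Therefore
$$\int_{\mathbb R}Q_k(t)e^{-\beta(t-y)^2}dt=\sqrt{\pi/\beta}\;T_k(y).$$
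Markov's inequality $\|q'\|\le p^2\|q\|$, valid on $I$ for degree at most $p$, gives $\|Q_k\|\le2$. Together with Taylor's formula, it gives $|Q_k(y+z)|\le2e^{p^2|z|}$ for $y\in I$ and $z\in\mathbb C$.

Apply (F3) to this integral with $a=p^{-2}$. Here $A=O(e^{p^2})$ and $2\pi a/h=2\pi p^2$, so the error is $O(e^{-5p^2})$. A grid point outside $\mathcal G$ is at distance $z>p^{-2}$ from $y$ and contributes at most $2e^{-p^4z/2}$. These contributions sum to $O(e^{-p^2/2})$. Hence, uniformly for $y\in I$,
$$\frac1p\sum_{t\in\mathcal G}Q_k(t)\,e^{-\beta(t-y)^2}=\sqrt\pi\,T_k(y)+O(e^{-p^2/2}).\tag{B.4}$$

For $t\in\mathcal G$, the numbers $Q_k(t)$ are rational, are bounded by $2e$, and are digitally computed by (F2). So the left side of (B.4) is expressible. The case $k=0$ shows that $\sqrt\pi$ is expressible, and therefore $T_k(y)$ is.

For the last claim, multiply $d$ copies of (B.4), one for each coordinate of $x$, and integrate against $\mu_X$. The Gaussian factors become $\kappa_\beta(t)$ with $t\in\mathcal G^d$. ∎

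## C Proofs of Main Text

We treat each output entry separately. The constructions give that entry at every position. Multiplying by $\mathbf 1[j=i]$ and adding, as Lemma B.4 allows, places it at the required position $i\le N$.

### C.1 Proof of Theorem 3.1

The fields $a$ and $b$ are realizable, and $1\le2+a\le3$. Parts 1 and 2 of Lemma B.4 show that $ab$ and $b/(2+a)$ are realizable. ∎

### C.2 Proofs of Theorem 3.2 and Proposition 3.6

*Upper bound.* A constant number of layers produces the indicators used in Step 3 of Lemma B.2. After that, each application of $S(v)=\tanh(nv/2)$ costs one layer. Let $s=S^{k+1}(x)$. By (B.2), $|s-\mathrm{sign}\,x|\le2e^{-n/2}$ whenever $|x|\ge(4/n)^k$. For smaller $|x|$, the number $x(1+s)/2$ is within $|x|$ of $\mathrm{ReLU}(x)$. So $x(1+s)/2$ has error $O(n^{-k})$ on $I$. Both factors are bounded by $1$, so the product costs a number of layers independent of $k$.

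*Lower bound.* Restrict to inputs $(x,0,\dots,0)$, and let $\varepsilon$ be the error. Lemma B.1 and Cauchy's estimate give $|F_n''|\le2/\eta^2$ on $I$. The second difference of ReLU at $0$ with step $h$ equals $h$, so
$$h\le4\varepsilon+2h^2/\eta^2.$$
Taking $h=\eta^2/4$ gives $\varepsilon\ge\eta^2/32\ge cn^{-4L}$. ∎

*Proposition 3.6.* By Lemma B.1, the functions $F_n$ are holomorphic and uniformly bounded on a fixed complex neighborhood of $\Omega$. By Montel's theorem a subsequence converges to a holomorphic function there. Any pointwise limit on $\Omega$ is its restriction. ∎

### C.3 Proof of Theorem 3.3

*Part 1.* The Bernstein ellipse of parameter $\rho=1+\eta/2$ lies within distance $\eta$ of $I$. Let $p=n^{2L+2}$. By Lemma B.1 and (F4), the tensor Chebyshev interpolant of $F_n$ of degree $p$ has error $n^{O(1)}e^{-cn^2}$.

Its coefficients are discrete cosine sums of the values of $F_n$ at the nodes. We compute these to $2n$ bits in $\mathsf{TC}^0$, as in Chiang (2025). Round the nodes to $3n$ bits. In each softmax subtract the largest score, so that the denominator is at least $1$ and all exponents lie in $[-Cn^2,0]$. Evaluate the exponentials, sums and quotients to $3n$ bits by (F2). There are constantly many layers, and each magnifies errors by $n^{O(1)}$.

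The polynomial $P_n$ with these rounded coefficients is within $O(2^{-n})$ of $F_n$. In particular $\|P_n\|=O(n)$, so the sequence is uniform.

*Part 2.* By Lemma B.7, $P_m(x_1,\dots,x_N)$ is expressible without $\theta$. Apply Lemma B.5. ∎

### C.4 Proof of Theorem 3.4

Let $E_p(f)$ be the best uniform error of polynomials of degree at most $p$ in each variable. We use two classical equivalences (for the second, see Baouendi and Goulaouic, 1971):
$$\begin{aligned}f\text{ is Hölder}&\iff E_p(f)=O(p^{-c})\text{ for some }c>0,\\ f\text{ is Gevrey}&\iff E_p(f)=O(e^{-p^c})\text{ for some }c>0.\end{aligned}\tag{C.1}$$

We recall the argument. The periodic function $f(\cos t_1,\dots,\cos t_D)$ is Hölder or Gevrey whenever $f$ is. Jackson's theorem gives the first bound. In the Gevrey case of order $s$, integrating by parts about $|k|^{1/s}/C$ times bounds the $k$-th Fourier coefficient by $Ce^{-c|k|^{1/s}}$, which gives the second.

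For the converses, write $f$ as a telescoping series of best approximants and apply Markov's inequality. With $c<2$ and dyadic degrees, this gives
$$|f(X)-f(Y)|\le C\sum_l2^{-cl}\min\{1,4^l|X-Y|\}\le C|X-Y|^{c/2}.$$
With consecutive degrees, it gives $\|\partial^\alpha f\|\le C\sum_p(p+1)^{2|\alpha|}e^{-p^c}\le C^{|\alpha|+1}|\alpha|^{2|\alpha|/c}$.

*Necessity.* Take the sequence $P_n$ from Theorem 3.3(1). It is computable, which proves necessity in (a). Its degree is polynomial in $n$, so (C.1) gives the smoothness in (b) and (c). Evaluating $P_n(X)$ by (F2), with $n=(Cm)^C$ and $C$ a large integer, computes $f(X)$ to accuracy $1/m$ in case (b) and $2^{-m}$ in case (c).

*Sufficiency in (b) and (c).* By (F4), the degree-$m$ Chebyshev interpolant of $f$ has error $O((\log m)^DE_m(f))$. Round its nodes to $m$ bits inside $\Omega$. By Hölder continuity, this changes the values of $f$ by $O(2^{-cm})$. Compute those values to accuracy $m^{-D-1}$ in case (b), or $2^{-m}$ in case (c), and form the cosine sums to the same accuracy. By (C.1), the result is a uniform sequence with error $O(m^{-c})$ or $O(\exp(-m^c))$, respectively. Apply Theorem 3.3(2).

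*Sufficiency in (a).* Let a Turing machine print the dense coefficient lists of rational polynomials that converge to $f$. Let $P_m$ be the last polynomial completed within $T=\lfloor(\log_2m)^{1/3}\rfloor$ steps, or zero if there is none. Then $P_m\to f$, so the norms are bounded. A computation table for $T$ steps has $O(T^2)=o(\log m)$ bits. A uniform circuit of size $m^{O(1)}$ can try all tables in parallel, check their local consistency, and read $P_m$ from the valid one. So the sequence is uniform, and Theorem 3.3(2) applies. ∎

### C.5 Proof of Theorem 3.5

*Step 1: The code.* Read the digits $1,\dots,5$ as the symbols zero, one, minus, comma and end-of-block. A block lists, in binary, positive integers $r,q,b$ and an integer table indexed by $\{0,\dots,rq\}^D$. The table holds the backward differences of order $r+1$, along the first axis, of an integer array $A$ extended by zero to negative indices.

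Place the values $2^{-b}A$ on the equispaced grid of $\Omega$ with $rq+1$ points per axis. Divide $\Omega$ into $q^D$ equal cells. The block *describes* the function $g$ that interpolates these values on each cell by a polynomial of degree $r$ in each variable.

For several output entries, interleave their strings. This changes only constants.

*Step 2: The network.* Let $g$ be described by the last complete, well-formed block among the first $\tau$ digits of $\theta$. Put $g=0$ if there is none. Let $P_m$ be the degree-$m$ tensor Bernstein polynomial of $g$, with the values of $g$ clipped to $[-m,m]$.

This polynomial is digitally computed. Parsing only requires counting separators, and we have $(rq+1)^D\le\tau$ and $b\le2^\tau\le m$. The array is recovered from
$$A(v_1,v')=\sum_{u=0}^{v_1}\binom{v_1-u+r}{r}\,(\Delta^{r+1}A)(u,v').$$
The Lagrange and Bernstein formulas are covered by (F2). Since $\|P_m\|\le m$, Lemmas B.7 and B.5 give one network that outputs $P_m(X)$ with negligible error for every $\theta\in\Theta$. Here $m=\lfloor n^{1/K}\rfloor$, so $\tau\ge c\log n$.

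The Bernstein operator has norm one. Its error on $f$ is $O(\omega_f(m^{-1/2}))$, where $\omega_f$ is the modulus of continuity. Thus, for $m\ge\|f\|$,
$$\|P_m-f\|\le\|g-f\|+C\,\omega_f(m^{-1/2}).\tag{C.2}$$

*Step 3: Choosing $\theta$.* For continuous $f$, let block $k$ have $r=1$, $q=2^k$, $b=k$, and $A=\lfloor2^bf\rfloor$ on the grid. The described functions converge to $f$, and every block is eventually read. By (C.2), part 1 follows.

For $f\in C^s$, take instead $r=\lceil s\rceil$ and $b=\lceil sk\rceil$. Taylor's theorem on each cell shows that block $k$ has error $O(2^{-sk})$. Apart from the first $r+1$ entries of each row, the table entries are at most $C2^bq^{-s}+2^{r+1}=O(1)$ in absolute value. The exceptional entries have $O(k)$ bits. So block $k$ has length
$$O(q^D+kq^{D-1})=O(2^{kD}).$$
The last complete block therefore has $2^{kD}\ge c\tau$. By (C.2), the error is $O(\tau^{-s/D})$, which proves part 2.

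*Step 4: Optimality.* The closed unit ball $\mathcal H$ of $C^s$ is convex and compact in the uniform norm. Fix an architecture and an integer $B$. Let $\mathcal S$ be the set of $f\in\mathcal H$ for which some choice of weights in $[-B,B]$ gives
$$\|F_n-f\|\le B\gamma_n(\log n)^{-s/D}\quad\text{for all }n>N.$$
This set is closed, because the set of weights is compact.

If part 3 fails, countably many such sets cover $\mathcal H$. By Baire's theorem, one of them has interior in $\mathcal H$. It then contains $(1-\delta)f_0+\delta\mathcal H$ for some $f_0\in\mathcal H$ and $\delta>0$.

By Lemma B.1, rounding the weights covers this $\mathcal S$ by $n^{O(1)}$ balls of radius $\varepsilon_n=B\gamma_n(\log n)^{-s/D}+1/n$. But covering $\delta\mathcal H$ at a small radius $\varepsilon$ requires at least $\exp(c\varepsilon^{-D/s})$ balls (Kolmogorov and Tikhomirov, 1959). Since $\varepsilon_n^{-D/s}/\log n\to\infty$, this is a contradiction. ∎

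The same argument proves the statement about analytic functions in Section 5. Let $\mathcal H$ consist of the real functions on $I$ that extend holomorphically to $|z|<2$ with modulus at most $1$, and use the error bound $Bn^{-1/B}$. This class needs $\exp(c\log^2(1/\varepsilon))$ balls of radius $\varepsilon$, by the same reference. Rounding the weights would give a cover by $\varepsilon^{-O(1)}$ balls.

### C.6 Proof of Theorem 4.1

Write $\kappa_1^\mu(u)=\int e^{-|x-u|^2}d\mu(x)$. This function is real analytic in $u$, and Gaussian convolution is injective. Its values at the rational points of $I^d$ therefore determine $\mu$.

Consider the finite sums
$$\sum_ac_a\exp\Big(-\sum_bw_{ab}\,\kappa_1^\mu(u_b)-v_a\cdot(x+\mathbf 1)\Big),\tag{C.3}$$
where $c_a$ and $u_b\in I^d$ are rational, and $w_{ab}$ and the entries of $v_a$ are nonnegative integers. The exponentials include the constant $1$, are closed under products, and separate the points of the compact space $\mathcal P(I^d)\times I^d$. By Stone–Weierstrass, there are sums $G_k$ of the form (C.3) with $\|G_k-G\|\le1/k$.

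Let block $k$ of $\theta$ list the parameters of $G_k$. The decoder extracts the last complete, well-formed block among the first $\tau$ digits, and pads its arrays with zeros to side $m$. It returns zero arrays if there is no such block. The index $k=k(m)$ of this block tends to infinity. All entries are at most $2^\tau\le m$ in absolute value, so they are expressible by Lemma B.6.

It follows that $G_k(\mu_X,t)$ is expressible at the grid points $t=-\mathbf 1+\frac2m(i_1,\dots,i_d)$, by a term that depends on $G$ only through $\theta$. Lemma B.5 places these grid points $t_j$ and the values $v_j=G_k(\mu_X,t_j)$ at the positions $j\le M$.

Now let every token read its answer as $\mathrm{Sel}_{m^2}(x,t,v)_i$, using (B.3). This field is $O(n)$, so it is realizable. Some anchor lies within $2\sqrt d/m$ of $x_i$. The anchors farther than $m^{-1/2}$ from $x_i$ therefore have total weight at most $Me^{4d-m}$. Up to a negligible term, the output differs from $G(\mu_X,x_i)$ by at most
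$$\frac1{k(m)}+\sup_{\mu,\ |x-x'|\le m^{-1/2}}|G(\mu,x)-G(\mu,x')|.$$
This tends to zero by uniform continuity. ∎

### C.7 Proof of Theorem 4.2

Write $\mathcal L=\mathcal L_{\mu_X}$. Multiply $\ell$ by a small positive rational so that $\nabla\mathcal L$ maps $I^e$ into $I^e$. By Lemma B.5, it suffices to show that $w(\mu_X)$ is expressible.

*Step 1: Derivatives.* Analytic functions are Gevrey. By Appendix C.4, each entry of $\nabla_w\ell$ and $\nabla_w^2\ell$ is within $O(\exp(-m^c))$ of a uniform sequence of polynomials. By Lemma B.7, $\nabla\mathcal L(w)$ and $\nabla^2\mathcal L(w)$ are then expressible at every expressible $w\in I^e$.

*Step 2: A localized kernel.* With $\mathsf P_a$ the Legendre polynomials, put
$$\phi(u)=(1-u^2)^m\sum_{a=0}^{3m}\big(a+\tfrac12\big)\mathsf P_a(0)\mathsf P_a(u),\qquad\Phi(u)=\prod_{l=1}^e\phi(u_l).$$
The sum is the reproducing kernel at $0$ for degree $3m$. Hence $\int_{I^e}\Phi q=q(0)$ for every polynomial $q$ of degree at most $m$ in each variable. Also $|\phi(u)|\le Cm^2(1-u^2)^m$ on $I$. The coefficients are explicit binomial sums, so $\Phi$ is a uniform sequence.

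*Step 3: An integral for the minimizer.* By strong convexity, $\nabla\mathcal L$ is injective on $I^e$. Let $\Psi$ be its inverse, so that $\Psi(0)=w(\mu_X)$. A change of variables gives
$$Z:=\int_{I^e}w\,\Phi(\nabla\mathcal L(w))\,\det\nabla^2\mathcal L(w)\,dw=\int_{\nabla\mathcal L(I^e)}\Psi(u)\Phi(u)\,du.$$

The functions $\mathcal L_\mu$ are holomorphic and uniformly bounded on a fixed neighborhood of $I^e$. Their inverse Hessians are uniformly bounded on $I^e$, and their minimizers stay away from its boundary. The inverse function theorem therefore gives $\rho>0$, independent of $\mu$, with two properties. The cube $[-\rho,\rho]^e$ lies in $\nabla\mathcal L(I^e)$, and $\Psi$ extends holomorphically, with a uniform bound, to the polydisc of radius $2\rho$.

Let $q$ be the Taylor polynomial of $\Psi$ at $0$ of degree $\lfloor\sqrt m\rfloor$ in each variable. Cauchy's estimates give $|\Psi-q|=O(2^{-\sqrt m})$ on $[-\rho,\rho]^e$, and $|q|\le e^{O(\sqrt m)}$ on $I^e$. On the rest of $I^e$ we have $|\Phi|\le m^{O(1)}(1-\rho^2)^m$. Therefore
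$$Z=\int_{I^e}q\,\Phi+O\big(m^{O(1)}2^{-\sqrt m}\big)=w(\mu_X)+O(\exp(-m^{1/3})).$$

*Step 4: Quadrature.* The polynomial $\Phi$ has degree $O(m)$ and is $m^{O(1)}$ on $I^e$, so it is $e^{O(m)}$ on bounded complex sets. The first integrand defining $Z$ is thus holomorphic and $e^{O(m)}$ on a fixed product of Bernstein ellipses. By (F4), its Chebyshev interpolant of degree $m^2$ has error $e^{O(m)-cm^2}$.

The integral of this interpolant is a weighted sum of the values at $(m^2+1)^e$ nodes. The nodes and weights are explicit cosine expressions, computable in $\mathsf{TC}^0$ to accuracy $2^{-m}$. They are expressible by Lemma B.6. The values are expressible by Step 1 and Lemma B.7. Hence $Z$ is expressible, and so is $w(\mu_X)$. ∎

## References

- Y. Bai, F. Chen, H. Wang, C. Xiong and S. Mei. Transformers as statisticians: Provable in-context learning with in-context algorithm selection. *NeurIPS*, 2023.
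- M. S. Baouendi and C. Goulaouic. Approximation polynomiale de fonctions $C^\infty$ et analytiques. *Ann. Inst. Fourier* 21, 1971.
- D. A. M. Barrington, N. Immerman and H. Straubing. On uniformity within $\mathsf{NC}^1$. *J. Comput. Syst. Sci.* 41, 1990.
- D. Chiang. Transformers in uniform $\mathsf{TC}^0$. *TMLR*, 2025.
- T. Furuya, M. V. de Hoop and G. Peyré. Transformers are universal in-context learners. *ICLR*, 2025.
- T. Furuya, M. V. de Hoop and G. Peyré. Universality and generalization of causal transformers across context lengths. arXiv:2609.35055, 2026.
- W. Hesse, E. Allender and D. A. M. Barrington. Uniform constant-depth threshold circuits for division and iterated multiplication. *J. Comput. Syst. Sci.* 65, 2002.
- J. Y.-C. Hu, H. Liu, H.-Y. Chen, W. Wu and H. Liu. Universal approximation with softmax attention. arXiv:2504.15956, 2025.
- N. Immerman. *Descriptive Complexity*. Springer, 1999.
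- T. Kajitsuka and I. Sato. Are transformers with one layer self-attention using low-rank weight matrices universal approximators? *ICLR*, 2024.
- A. N. Kolmogorov and V. M. Tikhomirov. $\varepsilon$-entropy and $\varepsilon$-capacity of sets in function spaces. *Uspekhi Mat. Nauk* 14, 1959.
- Y. Lai and D. Sun. Standard transformers achieve the minimax rate in nonparametric regression with $C^{s,\lambda}$ targets. arXiv:2602.20555, 2026.
- H. Liu, J. Y.-C. Hu, Z. Song and H. Liu. Attention mechanism, max-affine partition, and universal approximation. arXiv:2504.19901, 2025.
- J. Liu, A. Andoni and D. Hsu. Fixed universal transformers. arXiv:2605.31423, 2026.
- V. Maiorov and A. Pinkus. Lower bounds for approximation by MLP neural networks. *Neurocomputing* 25, 1999.
- V. Maz'ya and G. Schmidt. *Approximate Approximations*. AMS, 2007.
- W. Merrill and A. Sabharwal. Exact expressive power of transformers with padding. *NeurIPS*, 2025.
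- A. Petrov, P. Torr and A. Bibi. Prompting a pretrained transformer can be a universal approximator. *ICML*, 2024.
- H. T. Siegelmann and E. D. Sontag. Analog computation via neural networks. *Theoret. Comput. Sci.* 131, 1994.
- A. Svete, W. Merrill, R. Cotterell and A. Sabharwal. Revisiting padded transformer expressivity: Which architectural choices matter and which don't. arXiv:2605.30523, 2026.
- L. N. Trefethen. *Approximation Theory and Approximation Practice*. SIAM, 2013.
- L. N. Trefethen and J. A. C. Weideman. The exponentially convergent trapezoidal rule. *SIAM Review* 56, 2014.
- A. Yang, L. Strobl, D. Chiang and D. Angluin. Simulating hard attention using soft attention. arXiv:2412.09925, 2024.
- D. Yarotsky. Elementary superexpressive activations. *ICML*, 2021.
- C. Yun, S. Bhojanapalli, A. S. Rawat, S. J. Reddi and S. Kumar. Are transformers universal approximators of sequence-to-sequence functions? *ICLR*, 2020.
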